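\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\newdefinition{definition}{Definition}
\newcommand{\low}{\mathrm{low}}
\newcommand{\esc}{\mathrm{esc}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}

\begin{document}
\begin{frontmatter}

\title{Balanced Dispersion with One Missing Edge\\ Whenever $n$ Does Not Divide $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $k$-balanced dispersion, $k$ mobile agents must spread over an anonymous $n$-node graph so that the loads of any two nodes differ by at most one. We study this problem for synchronous agents with distinct identifiers, face-to-face communication and 0-hop visibility. In each round an adversary may remove one edge, provided that the graph stays connected. Saxena, Kaur and Mondal [arXiv 2024] solved the problem for $k=pn+q$ co-located agents that know $n$, when $q\in\{1,2\}$, in $O(n^4\log n)$ rounds. They left the range $3\le q\le n-1$ open.

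Under the same assumptions, we give a deterministic algorithm for every $q\in[1,n-1]$, including the case $k<n$. With identifiers polynomial in $n$, as in their model, it terminates in $O(n^4)$ rounds and uses $O(\log n)$ bits per agent. For the same values of $q$, we solve the problem from every initial configuration in $O(N^7)$ rounds, when the agents know only a common upper bound $N$ on $n$ and on their identifiers. We also prove two matching impossibility results for 0-hop visibility. If $q=0$, co-located agents cannot solve the problem on any graph other than a tree. If two edges may be missing, the problem is unsolvable on every 3-edge-connected graph from every unbalanced configuration.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
The \emph{dispersion problem} of Augustine and Moses \cite{AM18} asks $k\le n$ mobile agents to reach distinct nodes of an $n$-node graph. It can be read as a load balancing problem in which the units of load decide for themselves where to go. Molla and Moses \cite{MM19} allowed any number of agents and bounded the final load of a node from above. Saxena, Kaur and Mondal \cite{SKM} added the matching lower bound, which gives the following problem.

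\begin{definition}
\textbf{($k$-balanced dispersion)} \cite{SKM} A placement of $k$ agents on $n$ nodes is \emph{dispersed} if the number of agents on every node belongs to $\{\lfloor k/n\rfloor,\lceil k/n\rceil\}$, and \emph{undispersed} otherwise. The agents must reach a dispersed configuration and terminate.
\end{definition}

Throughout, $k=pn+q$ with $0\le q<n$. On a static graph, co-located agents can solve the problem by depth-first search (DFS). This changes once an adversary may remove a single edge per round and the agents cannot see which edge is missing. An agent that moves alone can then be blocked forever, so progress requires two agents that move at the same time.

The difficulty is greatest at the end of an execution. Suppose that $k<n$, that one node holds two agents, and that all other agents are alone. If only one of the two moves, it can be blocked. If both move, their node becomes empty and loses all its information. One of them may then find a free node while the other is stranded on an occupied node, and nothing has been gained. The algorithm of \cite{SKM} covers $q\in\{1,2\}$, where the last two agents only need to separate.

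We show that this last agent can always be placed, provided that two nodes have room for it. This yields algorithms for every $q\ne0$. The next section fixes the model, which is that of \cite{SKM}.

\section{Model}\label{sec:model}
\noindent\textbf{Dynamic graph:} The \emph{footprint} is a simple connected graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges. Nodes have neither identifiers nor storage. The edges at a node $v$ carry fixed port numbers $0,\dots,\deg(v)-1$. In each round, an adversary that knows the algorithm declares some edges of $G$ \emph{missing}. The remaining edges form the \emph{snapshot} of that round.

\begin{definition}
\cite{GFMS21} A dynamic graph is \emph{$\ell$-bounded 1-interval connected} if in every round at most $\ell$ edges are missing and the snapshot is connected.
\end{definition}

In particular, a bridge of $G$ is never missing.

\medskip
\noindent\textbf{Agent:} The $k$ agents have distinct identifiers in $[1,n^c]$ for a constant $c$, so $k\le n^c$. They start in the same round and run the same deterministic algorithm. The initial configuration is \emph{rooted} if all agents are co-located. The memory of an agent is the number of bits that it keeps between rounds.

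\medskip
\noindent\textbf{Communication model:} Our algorithms use face-to-face (f-2-f) communication, in which only agents on the same node exchange messages. Our impossibility results also hold for global communication, in which every agent hears every other agent in every round.

\medskip
\noindent\textbf{Visibility model:} Agents have 0-hop visibility. An agent sees the ports of its node and the agents standing there. It cannot see which edges are missing.

\medskip
In each synchronous round, every agent performs the following steps.
\begin{itemize}
\item \textbf{Communicate:} It learns whether its last move succeeded and, if so, through which port it arrived. It then exchanges messages.
\item \textbf{Compute:} It chooses a port or decides to stay.
\item \textbf{Move:} It crosses the chosen edge if that edge is present. Otherwise the move \emph{fails} and the agent stays where it is.
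\end{itemize}
Agents that cross an edge in opposite directions do not notice each other. Whatever an agent does ``on arrival'' is done at the start of the next round and costs no extra time.

\section{Related work}\label{sec:rel}
Agarwalla et al.\ \cite{AAMSS18} studied dispersion of $n$ agents on dynamic rings. They gave algorithms for agents with full visibility and impossibility results for agents with no visibility. For general dynamic graphs without a footprint, Kshemkalyani, Molla and Sharma \cite{KMS20} dispersed $k\le n$ agents in $\Theta(k)$ rounds using global communication and 1-hop visibility. Saxena and Mondal \cite{SM25} extended this to a weaker notion of connectivity. They later showed \cite{SM26} that, for $n\ge7$, an adversary can keep $n-1$ agents with 0-hop visibility undispersed even when the snapshots have constant diameter. That adversary changes many edges and reassigns the ports.

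For a bounded number of missing edges, Gotoh et al.\ \cite{GFMS21} determined how many agents are needed for exploration, and Bileski and Miller \cite{BM26} recently reduced the number of agents used for black hole search. Both works use whiteboards at the nodes, and neither task constrains the final loads.

The closest work is that of Saxena, Kaur and Mondal, who proved the following.

\begin{theorem}\label{thm:old}
\cite[Section 8]{SKM} Let $q\in\{1,2\}$. In 1-bounded 1-interval connected graphs, $pn+q$ co-located agents that know $n$ can solve balanced dispersion with f-2-f communication and 0-hop visibility. They need $O(n^4\max\{\log n,\log p\})$ rounds and $O(\max\{\log n,\log p\})$ bits each.
\end{theorem}

For 0-hop visibility they also proved impossibility on rings when $q=0$, and on cliques of at most $\sqrt\ell$ nodes when $\ell\ge25$, $q\ge5$ and some node starts with at least $p+2$ agents \cite[Theorems 6.2 and 6.4]{SKM}. They asked whether Theorem~\ref{thm:old} extends to $3\le q\le n-1$. We know of no later progress on this question. Tables~\ref{tab:imp} and~\ref{tab:algo} compare their results with ours.

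We build on several known ideas. Pairing a traversal that waits at missing edges with one that avoids them is the basis of the algorithm in \cite{SKM}, and our impossibility proofs refine their counting of net flows. Sliding agents along a path towards an empty node appears in \cite{AAMSS18,KMS20}, where the agents can see the missing edges. We also use the low points of Tarjan \cite{T72}. The way in which our agents displace one another resembles cuckoo hashing \cite{PR04}, and the way in which they track an empty node resembles the arrow protocol \cite{DH98}.

\begin{table}[ht]
\centering\scriptsize
\caption{Impossibility with 0-hop visibility, even under global communication.}\label{tab:imp}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Source}&\textbf{Missing edges}&\textbf{Footprint}&\textbf{Agents}&\textbf{Initial configuration}\\
\hline\hline
\cite{SKM}&$\ell\ge1$&ring&$q=0$&any undispersed\\ \hline
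\cite{SKM}&$\ell\ge25$&clique, $n\le\sqrt\ell$&$q\ge5$&a node with $\ge p+2$ agents\\ \hline
Theorem \ref{thm:div}&$\ell\ge1$&any non-tree&$q=0$&rooted\\ \hline
Theorem \ref{thm:two}&$\ell\ge2$&any 3-edge-connected&any $q$&any undispersed\\ \hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering\scriptsize
\caption{Algorithms for $\ell=1$ with 0-hop visibility and f-2-f communication ($k\le n^c$).}\label{tab:algo}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Source}&\textbf{Agents}&\textbf{Initial configuration}&\textbf{Knowledge}&\textbf{Rounds}&\textbf{Memory}\\
\hline\hline
\cite{SKM}&$q\in\{1,2\}$&rooted&$n$&$O(n^4\log n)$&$O(\log n)$\\ \hline
Theorem \ref{thm:rooted}&$q\ne0$&rooted&$n$&$O(n^4)$&$O(\log n)$\\ \hline
Theorem \ref{thm:any}&$q\ne0$&any&bound $N$ on $n$ and IDs&$O(N^7)$&$O(\log N)$\\ \hline
\end{tabular}
\end{table}

\section{Our contribution}
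All results concern deterministic synchronous agents with 0-hop visibility.
\begin{enumerate}
\item If $n$ divides $k$ and the footprint is not a tree, co-located agents cannot solve $k$-balanced dispersion against one missing edge (Theorem~\ref{thm:div}).
\item If the footprint is 3-edge-connected, the problem cannot be solved against two missing edges from any undispersed configuration (Theorem~\ref{thm:two}).
\item If $n$ does not divide $k$, co-located agents that know $n$ solve the problem in 1-bounded 1-interval connected graphs with f-2-f communication, in $O(n^4)$ rounds and with $O(\log n)$ bits each (Theorem~\ref{thm:rooted}). This is our main result. It answers the question of \cite{SKM} and saves a factor of $\log n$ in the cases solved there.
\item If $n$ does not divide $k$ and the agents know a bound $N$ on $n$ and on their identifiers, they solve the problem in the same graphs from any initial configuration with f-2-f communication, in $O(N^7)$ rounds and with $O(\log N)$ bits each (Theorem~\ref{thm:any}).
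\end{enumerate}
Both algorithms rest on the insertion procedure of Section~\ref{sec:insert}.

\section{Impossibility for $\ell$-bounded 1-interval connected graphs}\label{sec:imp}
With 0-hop visibility, the moves attempted in a round do not depend on the snapshot of that round, so the adversary can compute them first. Fix a set $X\subseteq V$ that holds $x$ agents at the beginning of the round. For an edge $e$ with exactly one end in $X$, let $\delta(e)$ be the number of agents that try to enter $X$ through $e$, minus the number that try to leave through $e$. Put $y=x+\sum_e\delta(e)$. If the adversary removes a set $F$ of such edges, then $X$ ends the round with
\begin{equation}\label{eq:flow}
y-\sum_{e\in F}\delta(e)
\end{equation}
agents. Both theorems below hold even if the agents have global communication, unbounded memory and full knowledge of $G$ and $k$.

\begin{theorem}\label{thm:div}
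Let $k=pn$ with $p\ge1$, and suppose that $G$ is not a tree. Co-located agents with 0-hop visibility cannot solve $k$-balanced dispersion in 1-bounded 1-interval connected graphs with footprint $G$.
\end{theorem}
\begin{proof}
Let $X$ be the set of nodes that can be reached from the starting node using bridges only. Since $G$ is not a tree, $X\ne V$. No edge with exactly one end in $X$ is a bridge. The adversary maintains $x\ne p|X|$, which holds initially and excludes a dispersed configuration. If $y\ne p|X|$, it removes nothing. Otherwise $y\ne x$, so $\delta(e)\ne0$ for some $e$. It removes $e$. The snapshot is connected, and by \eqref{eq:flow} the set $X$ ends the round with $y-\delta(e)\ne p|X|$ agents.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\ell\ge2$ and let $G$ be 3-edge-connected. From any undispersed configuration, agents with 0-hop visibility cannot solve $k$-balanced dispersion in $\ell$-bounded 1-interval connected graphs with footprint $G$.
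\end{theorem}
\begin{proof}
Let $I=\{\lfloor k/n\rfloor,\lceil k/n\rceil\}$, and let $X$ consist of one node whose load $x$ is not in $I$. The adversary may remove any two edges. We show that it can keep this load outside $I$ for one more round, and hence forever.

Suppose instead that \eqref{eq:flow} lies in $I$ whenever $|F|\le2$. Then $y\in I$, so $y\neq x$ and $\delta(e)\ne0$ for some $e$. Also $y-\delta(e)\in I$, so $y-\delta(e)\ne x$ and $\delta(e')\ne0$ for some $e'\ne e$. Both $y-\delta(e)$ and $y-\delta(e')$ lie in $I\setminus\{y\}$, which forces $\delta(e)=\delta(e')$. Thus $y$, $y-\delta(e)$ and $y-2\delta(e)$ are three distinct elements of $I$, a contradiction.
\end{proof}

\section{Inserting one agent in 1-bounded 1-interval connected graphs}\label{sec:insert}
From now on $\ell=1$, communication is f-2-f, and the agents know a number $N\ge n$. In this section, at most $n-2$ agents, called \emph{owners}, stand on distinct nodes. One more agent, the \emph{newcomer}, stands on an arbitrary node. These agents know their roles and the starting round. All other agents are idle and are ignored. We give a procedure \textsc{Insert} that brings the owners and the newcomer to distinct nodes.

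\medskip
\noindent\textbf{High-level idea:} The newcomer and the owner of its node $r$ both leave $r$, and at least one of them finds a free node. If the other does not, it becomes the \emph{leader}. We make sure that the leader then knows a path back to the empty node $r$. The leader searches for the second free node by a DFS. Whenever it tries to cross an edge, the owners along a path that avoids this edge move towards the known empty node. If the adversary keeps blocking the leader, that node is filled, the leader is left alone, and we are done. So the adversary must let the search advance. The empty node moves during this process, and no agent need know where it is. We show that it can nevertheless be found by local rules.

We first describe two tools.

\subsection{Patient and hasty traversals}\label{sec:dfs}
In a DFS, the agent scans the ports of the \emph{current} node, other than its parent port, in cyclic order. Crossing a scanned port is a \emph{probe}. If the node reached is new, it is \emph{discovered} and becomes current. Otherwise the agent \emph{returns} along the same edge. When the scan ends, the node is \emph{finished} and the agent \emph{backtracks} to its parent. Each edge is probed at most once from each end, so a DFS makes at most $4m<2N^2$ moves. It needs a record of $O(\log N)$ bits per node, containing the parent port and a stamp that identifies the traversal. An agent staying on the node keeps this record.

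A \emph{window} is a block of $W=2N^2$ rounds. We run a DFS in two ways.
\begin{itemize}
\item A \textbf{patient} DFS repeats every failed move until it succeeds.
\item A \textbf{hasty} DFS starts afresh from the agent's position at the beginning of every window, with the window number as its stamp. After a failed probe it goes on to the next port. After a failed return or backtrack it waits for the next window.
\end{itemize}

\begin{observation}\label{obs:window}
Suppose that a patient agent fails in every round of a window. Then a hasty DFS visits all nodes in that window, unless its agent chooses to stop earlier.
\end{observation}
\begin{proof}
The patient agent tries the same edge $e$ throughout, so every snapshot of the window is the connected graph $G-e$. The hasty DFS is then a DFS of $G-e$ with at most two additional failed probes. It takes at most $4m<W$ rounds.
\end{proof}

\subsection{Shifting owners along a path}\label{sec:shift}
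Let $u_0,\dots,u_L$ be a simple path with $L\ge1$, called the \emph{route}. For each $i<L$ an owner $o_i$ stands on $u_i$, and no other owner is on the route. A leader stands on $u_0$ and wants to cross an edge $e\ne u_0u_1$. We assume that $o_i$ can determine its port towards $u_{i+1}$ from a short message of $o_{i-1}$, or of the leader if $i=0$. The owner $o_i$ will only cross the edge $u_iu_{i+1}$. We call it \emph{advanced} while it is on $u_{i+1}$.

In a \emph{forward wave}, an owner tries to advance until it succeeds. If it finds another owner on arrival, that owner continues the wave. Otherwise the wave ends. A \emph{backward wave} is defined in the same way, with advanced owners moving back.

The procedure \textsc{Shift} consists of $N$ slots of $N$ rounds each. Waves are abandoned at the end of every slot.
\begin{itemize}
\item In the first slot, the leader tries $e$ until it succeeds, and $o_0$ starts a forward wave. The leader makes no other move.
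\item If two owners share a node at the beginning of a later slot, the advanced one starts a backward wave and the other starts a forward wave.
\end{itemize}

\begin{lemma}\label{lm:shift}
At the end of \textsc{Shift} there is an index $\lambda\in\{0,\dots,L\}$ such that $o_i$ is advanced if and only if $i\ge\lambda$. Thus $u_\lambda$ holds no owner, and every other node of the route holds exactly one. If the leader has not crossed $e$, then $\lambda=0$.
\end{lemma}
\begin{proof}
Let $J$ be the set of indices of advanced owners. Call $J$ \emph{final} if it is an integer interval $[\lambda,L)$. If $J$ is final at the end of a slot, no two owners share a node, and nobody moves again.

If the leader does not cross $e$, then $e$ is missing throughout the first slot. Since $e$ is not on the route and $L<N$, the forward wave reaches $u_L$. Hence $J=[0,L)$.

In general, $J=[0,i)$ after the first slot, and this is final if $i\in\{0,L\}$. Otherwise we are in state $(0,i,L)$, where \emph{state} $(\alpha,i,\beta)$, for $\alpha<i<\beta$, means
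\[
J=[\alpha,i)\cup[\beta,L).
\]
In this state $u_\alpha$ and $u_\beta$ hold no owner, $u_i$ holds two, and each other node of the route holds one. In the next slot, a backward wave runs from $u_i$ towards $u_\alpha$ and a forward wave runs from $u_i$ towards $u_\beta$. If they get as far as $u_{i'}$ and $u_{i''}$ respectively, then
\[
J=[\alpha,i')\cup[i,i'')\cup[\beta,L).
\]
The waves use disjoint sets of edges. While both are running, at least one of them therefore moves in each round. As $\beta-\alpha<N$, one of them ends within the slot.
\begin{itemize}
\item If $i''=\beta$, then $J$ is final when $i'\in\{\alpha,i\}$. Otherwise the new state is $(\alpha,i',i)$.
\item If $i'=\alpha$, then $J$ is final when $i''\in\{i,\beta\}$. Otherwise the new state is $(i,i'',\beta)$.
\end{itemize}
The difference $\beta-\alpha$ starts at $L<N$ and decreases in every slot until $J$ is final. Hence $N$ slots suffice.
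\end{proof}

\subsection{The algorithm}\label{sec:algo}
If the node of the newcomer has no owner, nobody moves. Otherwise, call this node $r$, call the newcomer $A$, and call the owner of $r$ $B$. Agent $B$ gives up its ownership, so $r$ has no owner from now on.

Let $S$ be the set of nodes of the remaining owners. Each such node is the \emph{home} of its owner. The nodes not in $S\cup\{r\}$ are \emph{outside} nodes, and there are at least two of them. Let $K$ be the component of $r$ in the subgraph of $G$ induced by $S\cup\{r\}$. Every edge that leaves $K$ ends at an outside node, and such an edge exists.

The owners stay at home in Phases 1 and 2. Whenever $A$ or $B$ knows that it is on $r$ and moves to a node of $S$, the owner of that node \emph{marks} the arrival port. A marked port always leads to $r$. Since $G$ is simple, each owner stores at most one mark.

\medskip
\noindent\textbf{Phase 1 ($4N$ rounds): marking the edges at $r$.} Agent $A$ takes the ports of $r$ in increasing order, and $B$ takes them in decreasing order. For each port, the agent crosses the edge and comes back, repeating failed moves. Both stop where they are when the phase ends. If they are then both on $r$ and both have the same port next in their order, the edge of that port is called \emph{exceptional} and is denoted by $e^*$.

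\medskip
\noindent\textbf{Phase 2 (windows $0,1,\dots,4N^2$): finding one outside node.} Agent $A$ runs the following program patiently, from the beginning of window 0.
\begin{enumerate}
\item[(A1)] If it is on a neighbour of $r$, it goes back to $r$.
\item[(A2)] It performs a DFS of $K$ from $r$, returning from every probe that ends on a node without an owner. It keeps the record of $r$ itself. If $e^*$ exists, it is scanned last at $r$. Every discovered node $v\in S$ gets a \emph{label}, kept by its owner. The label contains the depth and the parent port of $v$, the parent port of its parent (if any), and two numbers $\tin(v)$ and $\tout(v)$. These count the successful moves of this DFS up to the moments at which $v$ is discovered and finished. Until $v$ is finished, $\tout(v)=\infty$. We regard $r$ as labelled, with depth $0$ and $\tin(r)=0$.
\item[(A3)] It repeats this DFS with separate records, and stops on the first outside node that it enters.
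\end{enumerate}
When $A$ fails in window 0 at a node of $S$, the owner notes the port as its \emph{suspect} port, replacing any earlier one. Agent $B$ acts as follows.
\begin{enumerate}
\item[(B1)] In window 0, if $e^*$ exists, it tries $e^*$ until it succeeds. It makes no other move. If it fails in every round of window 0, it afterwards treats suspect ports as marked. Otherwise it ignores them.
\item[(B2)] From window 1 on, it runs a hasty DFS and keeps the record of $r$ itself. It stops for the rest of the phase as soon as it is on an outside node.
\end{enumerate}
Lemma~\ref{lm:recognise} shows that the agents can tell $r$ from outside nodes in (A3) and (B2).

At the end of the phase, each of $A$ and $B$ becomes the owner of its node if that node has no owner. If both are on the same such node, only $B$ does. If both become owners, nobody moves again. Otherwise, the agent that is not an owner is the \emph{leader}, and we add the home of the new owner to $S$. By Lemma~\ref{lm:path}, the labels then describe a simple path $P$ from $r$ to the node of the leader.

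\medskip
\noindent\textbf{Phase 3 ($W$ steps of $N^2$ rounds): the search of the leader.} The leader simulates a DFS of the whole graph $G$, rooted at $r$, whose first moves went down $P$. So initially the nodes of $P$ are discovered, the last one is current, and the scan of each earlier one has begun with its edge of $P$. In this phase, the terms parent, depth, discovered and finished refer to this new DFS.

For a finished node $v\ne r$, let $\low(v)$ be the minimum of $\dep(v)$ and the depths of all nodes joined by a non-tree edge to the subtree of $v$. We use the standard facts \cite{T72} that every non-tree edge joins a node to one of its ancestors, and hence that the parent edge of $v$ is a bridge of $G$ if $\low(v)=\dep(v)$.

If $\low(v)<\dep(v)$, we fix a neighbour $\esc(v)$ that is responsible for this value. It is either an ancestor of depth $\low(v)$ joined to $v$ by a non-tree edge, or a child with the same low value. The \emph{escape path} of $v$ follows $\esc$ from $v$, up to and including the first non-tree edge. It descends through finished nodes and then jumps to a proper ancestor of $v$.

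The agents keep the following information.
\begin{itemize}
\item The leader holds the \emph{frame} of the current node. It consists of the depth, the parent port, the first port of the scan, and the best candidate for $\low$ so far, with its port and edge type. The arrival port tells the leader where to resume a scan.
\item When a node is discovered, the leader tells its owner so. It gives that owner the depth and the parent port of the node, and the frame of the parent.
\item When the leader backtracks from $v$, it gives the owner of $v$ the value $\low(v)$ and, if defined, the port and edge type of $\esc(v)$. It takes back the frame of the parent. This exchange takes place just before or just after the move, wherever the two agents meet.
\item An owner that is not at home is \emph{displaced}. It remembers the port that leads home.
\end{itemize}

In each step the leader makes the next move of the DFS, subject to three rules.
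\begin{enumerate}
\item[(R1)] If the next port to be probed is the way home of a displaced owner on the leader's node, the leader skips this port and goes on with the scan.
\item[(R2)] A backtrack from a node $v$ with $\low(v)=\dep(v)$ is made directly. Every other move is made by \textsc{Shift}, and the owners find the route as follows. The leader sends the message \emph{escape} if the move is a backtrack, and \emph{up} otherwise.
\begin{itemize}
\item A displaced owner chooses the port that leads home, whatever the message.
\item An owner at home that receives \emph{up} chooses its parent port and passes on \emph{up}.
\item An owner at home that receives \emph{escape} chooses the port of $\esc$. It passes on \emph{escape} if this is a tree edge, and \emph{up} otherwise.
\end{itemize}
An owner makes this choice the first time it takes part in a step, and keeps it for that step.
\item[(R3)] If no owner is on the leader's node at the end of the step, the leader stops for good.
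\end{enumerate}

\subsection{Correctness and analysis of the algorithm}

\begin{lemma}\label{lm:star}
By the end of Phase 1, every edge at $r$ has been crossed from $r$, except for $e^*$ if it exists.
\end{lemma}
\begin{proof}
This is clear if $A$ or $B$ completes its list. Otherwise they make fewer than $4\deg(r)<4N$ successful moves in total, so both fail in some round. Only one edge is missing in that round, so they are trying the same edge. Let $i$ be its port at $r$. Then $A$ has dealt with all ports below $i$, and $B$ with all ports above $i$. If this edge is not crossed during the phase, both agents end the phase on $r$ with $i$ as their next port. The edge is then exceptional.
\end{proof}

\begin{lemma}\label{lm:recognise}
During (A3) and (B2), the agent concerned always knows whether it is on $r$, on a node of $S$, or on an outside node.
\end{lemma}
\begin{proof}
Nodes of $S$ are recognised by their owners, and a move from $r$ does not end on $r$. Both agents know whether they are on $r$ when these steps begin, and both stop on outside nodes. So it suffices to show that an agent leaving a node of $S$ knows whether its port leads to $r$. For $A$ this holds because it has probed every port of $r$ in (A2), so all such ports are marked.

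Consider $B$. Suppose first that $e^*$ does not exist, or that $B$ crosses it in window 0. By Lemma~\ref{lm:star}, all ports from $S$ to $r$ are then marked, and $B$ ignores the suspect ports.

In the remaining case, $e^*=rw$ is missing throughout window 0. In that window $A$ can fail only on $e^*$, so every suspect port does lead to $r$. The only port from $S$ to $r$ that may be unmarked is the port of $e^*$ at $w$, so assume $w\in S$. Agent $A$ begins window 0 on $r$. Since (A2) has fewer than $W$ moves and includes $e^*$, agent $A$ tries $e^*$ during this window. There are two cases.
\begin{itemize}
\item \textbf{It tries $e^*$ from $w$.} Then the port of $e^*$ at $w$ is suspect, and $B$ treats it as marked.
\item \textbf{It tries $e^*$ from $r$.} As $e^*$ is scanned last at $r$, agent $A$ has traversed the whole component of $r$ in $K-e^*$ without trying $e^*$ from $w$. So $w$ is not in this component. Agent $B$ starts (B2) on $r$ and stays in $K$ until it stops. It can therefore reach $w$ for the first time only by crossing $e^*$ from $r$, and this marks the port.\qedhere
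\end{itemize}
\end{proof}

\begin{lemma}\label{lm:path}
At the end of Phase 2, either $A$ and $B$ both become owners, or there is exactly one leader and the following hold.
\begin{enumerate}
\item[(i)] The node $r$ has no owner, and some node is not in $S\cup\{r\}$.
\item[(ii)] There is a simple path $P=(x_0=r,x_1,\dots,x_s)$ that ends on the node of the leader and has $x_1,\dots,x_s\in S$. The owner of $x_i$ knows $i$, the port from $x_i$ to $x_{i-1}$ and, if $i\ge2$, the port from $x_{i-1}$ to $x_{i-2}$.
\item[(iii)] On meeting an owner, the leader can tell whether the home of that owner is on $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
The program of $A$ has at most $8m+1<4N^2$ moves and ends on an outside node. If $A$ does not complete it, then $A$ fails throughout one of the windows $1,\dots,4N^2$. By Observation~\ref{obs:window}, $B$ is on an outside node by the end of that window. So either $A$ completes its program or $B$ stops on an outside node.

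In both cases one of the two becomes the owner of an outside node. If the other does not become an owner, it is the only leader, and $r$ has no owner. There were at least two outside nodes, so (i) holds.

Let $x$ be the node of the leader. If $x$ is labelled, put $w=x$, and let $P$ be the path from $r$ to $x$ in the tree of (A2). This case always applies when the leader is $B$, because then $x\in K$ and $A$ has completed (A2).

If $x$ is not labelled, then the leader is $A$, and it entered $x$ from a labelled node $w$, possibly $r$. Agent $A$ remembers the label of the last labelled node that it left. Let $P$ be the tree path from $r$ to $w$, followed by $x$. The leader gives the owner of $x$ the data required in (ii) and tells it that $x$ is on $P$. So (ii) holds in both cases.

The leader stores $\tin(w)$. A node $v\in S$ is on the tree path from $r$ to $w$ if and only if it is labelled and $\tin(v)\le\tin(w)\le\tout(v)$. This is true whether or not (A2) was completed, and it gives (iii).
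\end{proof}

The next lemma is the core of the analysis. It says that the displaced owners form a path from $r$ to the empty node, and that the leader never needs the edge by which this path leaves its node.

\begin{lemma}\label{lm:trail}
Until the leader stops, the following hold at the beginning of every step of Phase 3.
\begin{enumerate}
\item[(a)] There is a simple path $R=(t_0=r,t_1,\dots,t_j)$, $j\ge0$, of discovered nodes, called the \emph{trail}, with $t_1,\dots,t_j\in S$. For $1\le i\le j$ the owner of $t_i$ stands on $t_{i-1}$. All other owners are at home.
\item[(b)] For $1\le i\le j$, either $t_{i-1}$ is the parent of $t_i$, or $t_i$ is finished and $t_{i-1}=\esc(t_i)$.
\item[(c)] The DFS has been simulated correctly so far, and the agents hold the information listed in Section~\ref{sec:algo}.
\end{enumerate}
Moreover, every call of \textsc{Shift} meets the assumptions of Section~\ref{sec:shift}, and (a) also holds when the leader stops.
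\end{lemma}
\begin{proof}
Initially $R=(r)$, and the claims follow from Lemma~\ref{lm:path}. In particular, the owner of $x_i$ can supply the frame of $x_{i-1}$: it knows the depth and the parent port, there is no candidate for $\low$ yet, and the first port of the scan is the one through which the leader will arrive.

Assume (a)--(c) at the beginning of a step. By (a), $t_j$ is the only node of $S\cup\{r\}$ on which no owner stands. The leader is on a discovered node $y$, and $y\ne t_j$ because an owner is there.

\medskip
\noindent\emph{Skipped ports.} Suppose that (R1) applies at the current node $v=t_i$, so that the port leads to $t_{i+1}$. This port has not been scanned, so $v$ is not the parent of $t_{i+1}$. By (b), $t_{i+1}$ is finished and $v=\esc(t_{i+1})$. Since $v$ is unfinished, it is not a child of $t_{i+1}$, so it is a proper ancestor. A probe from $v$ to a finished descendant changes neither the tree nor any low value. Skipping it is therefore harmless.

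\medskip
\noindent\emph{The route.} A direct backtrack crosses a bridge, so it succeeds, and no owner moves. Consider any other move, across an edge $e$. Define a path $Q$ from $y$ to $r$ as follows. For a probe or a return, $Q$ is the tree path. For a backtrack, $Q$ is the escape path of $y$, followed by the tree path from its end to $r$. In the latter case $Q$ first descends in the subtree of $y$ and then climbs through proper ancestors of $y$. So $Q$ is simple in both cases.

Let $t_i$ be the first node of $Q$ that is on $R$. It exists because $r$ is on $R$. The nodes of $Q$ before $t_i$ hold their own owners, and these follow $Q$ by (R2). The nodes $t_i,\dots,t_{j-1}$ hold displaced owners, and these follow $R$. So the route is $Q$ up to $t_i$, followed by $t_{i+1},\dots,t_j$. It is simple, it has at least one edge, and every node on it except the last holds exactly one owner.

\medskip
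\noindent\emph{The route does not begin with $e$.} Suppose first that $y$ is not on $R$. A probe never uses the parent edge of $y$, and a return uses a non-tree edge, whereas $Q$ begins with the parent edge. A backtrack uses the parent edge, whereas $Q$ begins with a non-tree edge or an edge to a child.

Now suppose that $y=t_i$, so that the route begins with $yt_{i+1}$. A probe does not use this edge, by (R1). A return or a backtrack leads to a node that is unfinished and is not a child of $y$. By (b), $t_{i+1}$ is finished or is a child of $y$. So $e\ne yt_{i+1}$ in these cases too, and Lemma~\ref{lm:shift} applies.

\medskip
\noindent\emph{The new trail.} Write the route as $u_0,\dots,u_L$ with $u_a=t_i$, and let $\lambda$ be as in Lemma~\ref{lm:shift}. If $\lambda\ge a$, the owners of the trail nodes after $u_\lambda$ have gone home. The new trail is the part of $R$ from $r$ to $u_\lambda$.

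If $\lambda<a$, the owners of $t_{i+1},\dots,t_j$ have gone home, and for $\lambda\le h<a$ the owner of $u_h$ now stands on $u_{h+1}$. The new trail is
\[
t_0,\dots,t_i,\;u_{a-1},\dots,u_\lambda .
\]
It is simple by the choice of $t_i$. For $\lambda\le h<a$, either $u_{h+1}$ is the parent of $u_h$, or $u_h$ is finished and $u_{h+1}=\esc(u_h)$. So (a) and (b) are preserved.

If the leader has not crossed $e$, then $\lambda=0$, no owner is on its node, and it stops. So whenever it continues, it has made the intended move.

\medskip
\noindent\emph{Information after a probe.} Suppose that the leader finds an owner on the probed node $z$. If this owner is at home, the leader learns from it whether $z$ is discovered, using Lemma~\ref{lm:path}(iii) for the nodes of $P$. It then reads the depth of $z$, or hands over the data of a newly discovered node.

If the owner is displaced, then $z$ is on the trail and is discovered. Let $v$ be the home of this owner. By (b), $\dep(z)$ equals $\dep(v)-1$, $\dep(v)+1$ or $\low(v)$, according to whether the owner left home by its parent edge, an edge to a child or a non-tree edge. So the owner can report $\dep(z)$.

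\medskip
\noindent\emph{Information at a backtrack.} Let the leader backtrack from $v$ to its parent $u$. If $v$ is not on $R$, the owner of $v$ is at home, and the exchange takes place before the move. This owner thus knows $\esc(v)$ when the route is formed.

If $v=t_i$, then (b) gives $t_{i-1}=u$, because $v$ was unfinished until this step. So the owner of $v$ stands on $u$. The route, if there is one, is $t_i,\dots,t_j$. It does not contain $u$, and it is found without knowing $\esc(v)$. Hence the owner of $v$ is still on $u$ when the leader arrives, and the exchange takes place there. This proves (c).
\end{proof}

\begin{theorem}\label{thm:insert}
Suppose that at most $n-2$ owners stand on distinct nodes of a 1-bounded 1-interval connected graph, that there is one newcomer, and that these agents know $N\ge n$. Then \textsc{Insert} brings them to pairwise distinct nodes. Its duration depends only on $N$ and is $O(N^4)$ rounds. It uses $O(\log N)$ bits per agent.
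\end{theorem}
\begin{proof}
The first claim is immediate if the newcomer starts on a node without an owner, or if $A$ and $B$ both become owners. Otherwise, by Lemma~\ref{lm:trail}(a), the owners are on distinct nodes of $S\cup\{r\}$ after every step of Phase 3. So it suffices to show that the leader stops by (R3).

Until it stops, the leader makes one move of a DFS of $G$ in each step. By Lemma~\ref{lm:path}(i), this DFS enters a node outside $S\cup\{r\}$ within $4m<W$ moves. No owner stands there, so the leader stops then at the latest.

The three phases take $4N+(4N^2+1)W+WN^2=O(N^4)$ rounds. Every agent stores a constant number of ports, depths, flags and counters, each bounded by a polynomial in $N$.
\end{proof}

After \textsc{Insert}, all participants are owners of the nodes on which they stand, and they erase their records. The procedure can then be run again with another newcomer.

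\section{Rooted $k$-balanced dispersion in 1-bounded 1-interval connected graphs}\label{sec:rooted}
In this section the agents are co-located and know $n$, and we take $N=n$. They count themselves in the first round and so obtain $p$ and $q$.

\medskip
\noindent\textbf{High-level idea:} We place all but two agents by a simpler procedure, and call \textsc{Insert} at most twice. In \cite{SKM}, the unsettled agents are halved repeatedly and both halves restart their traversals. We instead keep one patient group, which sends out small scout parties and does not restart. A single traversal then reduces the number of unsettled agents by a factor of $n^2$.

\subsection{The algorithm}
The procedure $\textsc{Fill}(\kappa)$, for $\kappa\ge1$, is run by at most $\kappa n+1$ co-located agents, and all other agents are ignored. The participants are initially \emph{free}. Whenever a group of free agents is on a node with fewer than $\kappa$ settled agents, its members settle in order of identifier, until the node has $\kappa$ settled agents or the group is empty. If two groups are present, the patient one goes first. A group that leaves a node has therefore left a settled agent there. The first agent to settle on a node keeps its DFS records.

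The procedure has $\lceil\log k/(2\log n)\rceil$ \emph{passes} of $3n^2$ windows each. Suppose that a pass begins with $g$ co-located free agents, and put $\sigma=\lceil g/n^2\rceil$. These agents form the \emph{main group}, which performs one patient DFS. Call a window \emph{blocked} if the main group fails in each of its rounds. At the beginning of the pass, and after every blocked window, the main group does the following.
\begin{itemize}
\item If it has at most $\sigma$ members, it stops for the rest of the pass.
\item Otherwise, it detaches $\sigma$ members as a \emph{scout party}. The party moves as one group and runs a hasty DFS until it is empty or the pass ends.
\end{itemize}

For $1\le q\le n-1$, the complete algorithm has three stages.
\begin{itemize}
\item \textbf{Stage 1:} If $p\ge1$, the $pn+1$ agents with the smallest identifiers run $\textsc{Fill}(p)$, and $a$ denotes the one that remains free. If $p=0$, then $a$ is the agent with the smallest identifier.
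\item \textbf{Stage 2:} The other $q-1$ agents, which have waited on the starting node, run $\textsc{Fill}(1)$. Those that settle become owners. Let $a'$ be the one that remains free, if there is one.
\item \textbf{Stage 3:} The agents run \textsc{Insert} with newcomer $a$, and then with newcomer $a'$ if it exists. All agents terminate when the time for two calls has elapsed.
\end{itemize}

\subsection{Correctness and analysis of the algorithm}
\begin{lemma}\label{lm:fill}
At the end of $\textsc{Fill}(\kappa)$, at most one participant is free, and every node has at most $\kappa$ settled participants.
\end{lemma}
\begin{proof}
The second claim holds by construction. For the first, we use the following fact. If a group visits all nodes and remains non-empty, then $\kappa n$ agents have settled, so there is only one free agent.

Consider a pass. At the end of a blocked window, the current scout party is empty. Otherwise it would have visited all nodes, by Observation~\ref{obs:window}, and the party and the main group would together contain two free agents. So at most one party exists at any time.

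Each blocked window accounts for a different party of $\sigma$ agents, so there are at most $g/\sigma\le n^2$ blocked windows. There are at most $4m<2n^2$ windows in which the main group moves. Hence, before the pass ends, one of the following happens.
\begin{itemize}
\item The main group stops with at most $\sigma$ members. No party exists at that time.
\item The main group becomes empty. Only the current party remains.
\item The main group completes its DFS and is non-empty. Then only one agent is free.
\end{itemize}
In each case the pass ends with at most $\lceil g/n^2\rceil$ free agents, all on the same node. After $i$ passes at most $\lceil k/n^{2i}\rceil$ agents are free, and this number is $1$ after the last pass.
\end{proof}

\begin{theorem}\label{thm:rooted}
Let $k=pn+q$ with $p\ge0$ and $1\le q\le n-1$. In 1-bounded 1-interval connected graphs, $k$ co-located agents that know $n$ solve $k$-balanced dispersion with f-2-f communication and 0-hop visibility. They terminate after $O(n^4(1+\log k/\log n))$ rounds and use $O(\log n+\log k)$ bits each, in addition to their identifiers. For identifiers in $[1,n^c]$, these bounds are $O(n^4)$ rounds and $O(\log n)$ bits.
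\end{theorem}
\begin{proof}
Suppose that $p\ge1$. By Lemma~\ref{lm:fill}, at least $pn$ agents settle in Stage 1, with at most $p$ on each node. So every node receives exactly $p$ of them, and exactly one agent $a$ remains. This conclusion is trivial for $p=0$. The settled agents of Stage 1 never move again.

By the same lemma, Stage 2 leaves its owners on distinct nodes and at most one further agent $a'$. The owners and the newcomers number $q$ in total. Each call of \textsc{Insert} therefore has at most $q-1\le n-2$ owners. By Theorem~\ref{thm:insert}, these $q$ agents end on distinct nodes. Every node then holds $p$ or $p+1$ agents.

A pass takes $3n^2W=6n^4$ rounds, and \textsc{Insert} takes $O(n^4)$ rounds. The schedule depends only on $n$ and $k$, so all agents terminate together. In \textsc{Fill}, an agent stores a constant number of counters and at most two DFS records, one for the main group and one for the scout party. Together with Theorem~\ref{thm:insert}, this gives the memory bound.
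\end{proof}

\begin{corollary}
Fix a footprint $G$. Co-located agents that know $n$ and have f-2-f communication and 0-hop visibility can solve $k$-balanced dispersion against one missing edge if and only if $n\nmid k$ or $G$ is a tree.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:div} and~\ref{thm:rooted}, only the case of a tree with $k=pn$ remains. No edge of a tree is ever missing, so one DFS that leaves $p$ agents on each node solves the problem.
\end{proof}

\section{$k$-balanced dispersion from arbitrary initial configurations}\label{sec:any}
Theorem~\ref{thm:insert} does not depend on how the owners reached their nodes. This allows us to drop the rooted assumption, at a polynomial cost in time. The agents now know only a common number $N$ that is at least $n$ and at least every identifier. In particular $k\le N$ and $p<N$.

Since $p$ is unknown, the agents run the following procedure $\textsc{Balance}(\kappa)$ for $\kappa=0,1,\dots,N-1$ in this order, and then terminate.
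\begin{itemize}
\item \textbf{Stage 1:} All earlier roles and records are erased. On each node, the $\kappa$ agents with the smallest identifiers settle, or all agents if there are fewer than $\kappa$. The others are free.
\item \textbf{Stage 2} (omitted if $\kappa=0$)\textbf{:} Each pair $1\le i<j\le N$ is given its own period of $2N^2$ windows. In this period, the agent with identifier $i$ runs a patient DFS and the agent with identifier $j$ runs a hasty DFS, each provided that it exists and is free. Either agent settles as soon as it is on a node with fewer than $\kappa$ settled agents, with priority to $i$. Settled agents keep the DFS records.
\item \textbf{Stage 3:} Each $i=1,\dots,N$ is given the time for one call of \textsc{Insert}. If there is a free agent with identifier $i$, it is the newcomer, and the free agents with smaller identifiers are the owners.
\end{itemize}
For $\kappa<p$, the hypothesis of Theorem~\ref{thm:insert} may fail. An agent that meets a situation not covered by \textsc{Insert} simply stays idle until the call ends. We make no claim about the positions that such calls produce.

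\begin{lemma}\label{lm:balance}
If $q\ne0$, then $\textsc{Balance}(p)$ turns any configuration into a dispersed one.
\end{lemma}
\begin{proof}
No node ever has more than $p$ settled agents. Suppose that $p\ge1$ and that some node $v$ has fewer than $p$ after Stage 2. Then at least $q+1\ge2$ agents are still free. Let $i<j$ be the identifiers of two of them.

Both were free throughout the period of the pair $(i,j)$. So every node that they visited in this period had $p$ settled agents, one of which kept the records. A DFS has fewer than $2N^2$ moves, so agent $i$ either completed its DFS or failed throughout a window. In the first case agent $i$ visited $v$. In the second case agent $j$ did, by Observation~\ref{obs:window}. This is a contradiction.

Hence Stage 3 begins with exactly $p$ settled agents on each node and with $q$ free agents. This also holds for $p=0$. Each call of \textsc{Insert} has at most $q-1\le n-2$ owners. By Theorem~\ref{thm:insert} and induction on $i$, the free agents end on distinct nodes.
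\end{proof}

\begin{theorem}\label{thm:any}
Suppose that $n\nmid k$ and that the agents know a common upper bound $N$ on $n$ and on their identifiers. In 1-bounded 1-interval connected graphs, they solve $k$-balanced dispersion from every initial configuration with f-2-f communication and 0-hop visibility. They terminate after $O(N^7)$ rounds and use $O(\log N)$ bits each.
\end{theorem}
\begin{proof}
Whatever configuration the runs with $\kappa<p$ produce, the run with $\kappa=p$ makes it dispersed, by Lemma~\ref{lm:balance}. In every later run, each node holds at most $p+1\le\kappa$ agents. So all agents settle in Stage 1 and nobody moves.

One run takes $O(N^2\cdot N^2W+N\cdot N^4)=O(N^6)$ rounds, and there are $N$ runs. Every agent keeps a constant number of variables of $O(\log N)$ bits.
\end{proof}

\begin{corollary}
Let $n\ge4$, $k\ge2$ and $\ell\ge1$, and let the agents have 0-hop visibility and know $N$ as above. Then $k$-balanced dispersion is solvable in all $\ell$-bounded 1-interval connected graphs on $n$ nodes, from all initial configurations, if and only if $\ell=1$ and $n\nmid k$. This holds for f-2-f communication and for global communication.
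\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:any}. For necessity, place all agents on one node of the clique on $n$ nodes. This configuration is undispersed, and the clique is 3-edge-connected. Theorem~\ref{thm:two} applies if $\ell\ge2$, and Theorem~\ref{thm:div} applies if $n$ divides $k$.
\end{proof}

\section{Conclusion}
We have shown that co-located agents that know $n$, with f-2-f communication and 0-hop visibility, solve $k$-balanced dispersion against one missing edge whenever $n$ does not divide $k$. This settles the range $3\le q\le n-1$ left open in \cite{SKM}. Given a bound on $n$ and on the identifiers, the same is true from every initial configuration. On general footprints, neither the divisibility condition nor the limit of one missing edge can be relaxed.

We do not know whether the $O(n^4)$ bound is optimal, or whether rooted agents can do without any knowledge of $n$. For $\ell\ge2$, it also remains to determine on which footprints of edge connectivity at most two the problem is solvable.

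\end{document}
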